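# On the Approximability of the Minimal Revision Problem: An Approximation Scheme and a Dichotomy for Fixed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that cannot carry out its task should propose a nearby task that it can. The Minimal Revision Problem (MRP) asks for the fewest literals whose deletion from a Büchi automaton makes it satisfiable on a finite-state system. In general, MRP has no constant-factor approximation unless P = NP. This paper gives a polynomial-time approximation scheme for arbitrary systems, provided that every automaton state on a cycle has a self-loop with boundedly many literals.

The paper then classifies every fixed system, with the automaton as the only input, unit costs, and no literal repeated within a clause. If the system satisfies a decidable condition on its periods, MRP can be solved in polynomial time up to an additive constant, and exactly if the system is also strongly connected. Every robot that can wait satisfies the condition. For all other systems, MRP is NP-hard to approximate within some factor greater than one. This lower bound assumes that the specification may mention a proposition that holds nowhere in the system.

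## I. Introduction

Robots increasingly take instructions from people who know neither their controllers nor their limitations. Temporal logic planning gives such users a precise interface. The task is translated into an automaton, the robot and its workspace are abstracted into a finite-state system, and a plan is found in the product of the two [4].

When no plan exists, the user needs to know what the robot could do instead. Fainekos [2] proposed revising the specification automatically. Kim, Fainekos and Sankaranarayanan [1] formulated the Minimal Revision Problem, in which literals are deleted from the transitions of the automaton, and proved it NP-complete. They also gave a Dijkstra-style heuristic, AAMRP. It is nearly optimal in their experiments, but its ratio is unbounded, and their factor-two guarantee concerns a special family of planar acyclic graphs.

No good guarantee is possible on all instances, because MRP contains the minimum label path problem [5]. The question is therefore which features of a robot or a mission make revision tractable.

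This paper identifies one such feature: the ability to wait. Suppose that a plan visits the same automaton state twice. Cutting out the part in between leaves the robot in the wrong place, but a few further deletions may let it catch up. Whenever this is so, reusing a deleted literal in distant parts of a plan brings only a limited benefit. This observation leads to an approximation scheme and to exact algorithms. For a fixed system, we show that the only obstacle to near-optimal revision is a periodicity that the specification can observe.

## II. Problem Formulation

As in [1], the robot is a finite state machine $\mathcal T$. The mission is a Büchi automaton $\mathcal B$ whose transitions carry formulas in disjunctive normal form.

**Example 1 (A mission that waits).** Consider the task "stay in $\pi_0$, and visit $\pi_2$ and then $\pi_3$". Each state of its natural automaton has a self-loop that says what must hold while the robot travels to its next goal. In both running examples of [1], every automaton state has a self-loop with at most two literals.

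**Example 2 (A robot that cannot wait).** The agent in Example 2 of [1] moves among three distinctly labeled locations $q_1\leftrightarrow q_2\leftrightarrow q_3$. It must move at every step, so its location reveals the parity of the time.

**Problem 1 (MRP).** Given $\mathcal T$ and $\mathcal B$, delete as few literals as possible from $\mathcal B$ so that it accepts a trace of $\mathcal T$.

A deployed robot receives many missions in the same workspace. This motivates a second problem.

**Problem 2 (MRP($\mathcal T$)).** Solve Problem 1 for a fixed $\mathcal T$, with $\mathcal B$ as the input.

**Assumption 1.**

1. Every state of $\mathcal T$ is reachable and has a successor.
2. Every clause is a consistent *set* of literals, and every deletion costs one.
3. The automaton may mention propositions that label no state of $\mathcal T$. They are false everywhere.

Item 3 is needed only for the lower bounds, which use one literal $\lambda$ that is false in every state. A proposition that is true everywhere, such as the workspace proposition $\pi_0$, serves equally well.

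**Contributions.**

- Theorem 1 gives a polynomial-time approximation scheme for MRP on arbitrary systems when the automaton has short self-loop clauses. It also covers two classes of instances in which the robot can wait. On one of them, AAMRP itself has a bounded ratio (Corollary 1).
- Theorem 2 is a decidable dichotomy for MRP($\mathcal T$) over all systems. Either an additive constant error is achievable in polynomial time, or some constant factor is NP-hard. For strongly connected systems, the additive error is zero.
- Theorem 3 shows that, under standard complexity assumptions, neither error can be removed in general, and the exponents of the running times must grow with the parameters.

## III. Preliminaries

**Definition 1 (System).** A system is a tuple $\mathcal T=(Q,Q_0,\to,h)$, where $h(q)$ is the set of propositions true at $q$. Let $\Pi_{\mathcal T}=\bigcup_q h(q)$. The system *can wait* if $q\to q$ for every $q$.

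**Definition 2 (Specification).** A specification automaton has states $S$, an initial state $s_0$, final states $F$, and transitions $t=(s,\gamma,s')$. The *guard* $\gamma$ is one conjunctive clause, so a disjunction becomes several parallel transitions. An *occurrence* is a pair $(t,l)$ with $l\in\gamma$, and a *revision* is a set of occurrences to delete. The automaton is *terminating* if every final state has a self-loop with an empty guard.

**Definition 3 (Product graph).** The graph $G$ has vertex set $Q\times S$. The vertices in $Q_0\times\{s_0\}$ are initial, and those in $Q\times F$ are final. For each $q\to q'$ and each $t=(s,\gamma,s')$, there is an edge $a$ from $(q,s)$ to $(q',s')$. This edge *uses* $t$, has *robot state* $q$, and has the label
$$\Lambda(a)=\{(t,l): l\in\gamma,\ l\text{ is false in }h(q)\}.$$
For a path or a set of edges, $\Lambda$ denotes the union of the labels.

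In [1], a guard is tested on the state being entered. Replacing $Q_0$ by its set of successors converts that convention into ours.

Paths may repeat vertices. A *plan* is an infinite path from an initial vertex that visits final vertices infinitely often. A revision is *valid* if it contains $\Lambda(P)$ for some plan $P$. Validity can be tested in polynomial time. We assume that a valid revision exists and write OPT for the minimum size.

An optimal revision always equals $\Lambda(xz)$, where the *prefix* $x$ is a simple path from an initial vertex to a final vertex, and $z$ is a nonempty simple cycle at that vertex. We call $(x,z)$ an *optimal lasso*. Each transition is used at most $|Q|$ times in $x$ and at most $|Q|$ times in $z$.

## IV. An Approximation Scheme for MRP

In this section, both $\mathcal T$ and $\mathcal B$ are inputs. We say that $\mathcal T$ has diameter at most $d\ge1$ if every state reachable from a state $q$ is reachable from $q$ in at most $d$ steps.

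**Definition 4.** Let $\kappa\ge1$ be an integer. An instance is *$\kappa$-patient* if at least one of the following holds.

- **(P1)** Every state on a cycle of $\mathcal B$ has a self-loop with at most $\kappa$ literals.
- **(P2)** $\mathcal T$ can wait, and every state on a cycle of $\mathcal B$ lies on a cycle with at most $\kappa$ occurrences.
- **(P3)** $\mathcal T$ can wait and has diameter at most $d$, every guard has at most $w$ literals, and $wd\le\kappa$.

Condition (P1) restricts neither the system nor the other guards.

**Theorem 1.** *For $0<\varepsilon\le1$, Algorithm 1 finds a valid revision of size at most $(1+\varepsilon)\mathrm{OPT}$ on every $\kappa$-patient instance, in time $|G|^{O(\kappa/\varepsilon)}$.*

Call a revision *$k$-small* if it is the union of at most $k$ edge labels.

**Algorithm 1.** Set $k=\lceil5\kappa/\varepsilon\rceil$. For every $k$-small set $R_0$:

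1. Build a weighted graph on the vertices of $G$. For each $k$-small set $R$, add an arc $u\to v$ of weight $|R|$ whenever a nonempty path $P$ from $u$ to $v$ has $\Lambda(P)\subseteq R_0\cup R$.
2. In this graph, find a path from an initial vertex to some vertex $u$, and a nonempty closed path through $u$ and a final vertex, of minimum total weight.
3. If they exist, record the union of $R_0$ and the sets $R$ on the chosen arcs.

Return the smallest recorded set.

**Correctness.** Expanding the chosen arcs gives a plan whose labels lie in the recorded set. Hence every recorded set is valid.

**Running time.** There are $|G|^{O(k)}$ pairs $(R_0,R)$. All other work consists of reachability and shortest-path computations.

**Approximation bound.** The algorithm may pay for the same occurrence on several arcs. The next lemma shows that little is lost by doing so.

**Lemma 1.** *For every $\kappa$-patient instance and every $k\ge1$, there are a nonempty closed path $z'$ at a final vertex and a path $x'$ from an initial vertex to a vertex of $z'$ that can be cut into subpaths, called legs, of two kinds:*

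- *old legs, whose label sets are $k$-small and have sizes summing to at most OPT;*
- *at most $2\,\mathrm{OPT}/k+3$ new legs, each with a label set of size at most $\kappa$.*

*Proof.* **Thinning a path.** Given a path $a_1\cdots a_n$, start with $i=1$ and repeat the following steps.

- If $|\Lambda(a_i\cdots a_n)|<k$, output the possibly empty segment $a_i\cdots a_n$ and stop.
- Otherwise, take the least $i'$ for which $U=\Lambda(a_i\cdots a_{i'})$ has at least $k$ elements. Let $j\ge i'$ be the last position whose label meets $U$. Some edge $a_m$ with $i\le m\le i'$ shares an occurrence with $a_j$, and therefore uses the same transition. Output $a_i\cdots a_m$ and set $i=j+1$.

Every segment has a $k$-small label set, and these sets are pairwise disjoint. The sets $U$ are also pairwise disjoint, so there are at most $|\Lambda(a_1\cdots a_n)|/k+1$ segments. Between consecutive segments lies a *gap*: one segment ends at a vertex $(q,s)$, and the next starts at a vertex $(q',s)$ that is reachable from it in $G$.

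**Thinning a lasso.** Take an optimal lasso $(x,z)$ and thin $z$. The first segment is nonempty and starts at a final vertex. Let $Z$ be the union of the labels that are kept.

If some edge of $x$ has a label that meets $Z$, stop $x$ just before the first such edge. That edge uses the same transition as a kept edge of $z$. We regard the move to the tail of that kept edge as one more gap. If there is no such edge, keep all of $x$. Now thin the remaining prefix.

In total there are at most $2\,\mathrm{OPT}/k+2$ segments. Their label sets are pairwise disjoint subsets of $\Lambda(xz)$.

**Closing the gaps under (P1) or (P2).** If the ends $(q,s)$ and $(q',s)$ of a gap differ, then $s$ lies on a cycle of $\mathcal B$, and $q'$ is reachable from $q$. Under (P1), move the robot from $q$ to $q'$ while the automaton repeats the short self-loop at $s$. Under (P2), repeat the short cycle through $s$, and let the robot wait at $q'$ until the last round ends. Either way, the added path has at most $\kappa$ occurrences in its labels. These paths are the new legs, and the segments are the old legs.

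**Closing the gaps under (P3).** Here we keep the transitions and change some robot states. Extend the prefix by one further segment, consisting of the next $d$ transitions around the thinned cycle. *Release* the first $d$ positions of every segment, or all of them if the segment is shorter. Unreleased positions keep their robot states.

Every gap is followed by a released position. Every maximal run of released positions that precedes an unreleased one has length at least $d$. The old robot states of the cycle lie in one strongly connected component of $\mathcal T$. We can therefore fill each run on the cycle with a shortest path followed by waiting. If the whole cycle is released, the robot stays at one of its old states.

On the prefix, put the old initial state at the first position. Each old state can reach all later old states and the component of the cycle. Hence the runs can be filled in the same way, with the last run ending on the repaired cycle.

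The released part of each segment is a new leg, with at most $wd\le\kappa$ occurrences. The rest of the segment keeps its labels and is an old leg. ∎

*Proof of Theorem 1.* If $\mathrm{OPT}<k$, an optimal revision is $k$-small and is recorded when it is chosen as $R_0$.

Otherwise apply Lemma 1. Since $k\ge\kappa$, every leg has a $k$-small label set. Let $R_0$ be the label set of a leg of $z'$ on which $x'$ ends, and split that leg at the end of $x'$. Its nonempty parts give arcs of weight zero. Every other nonempty leg gives an arc whose weight is the size of its label set. The recorded set therefore has size at most
$$\mathrm{OPT}+\kappa\left(\frac{2\,\mathrm{OPT}}k+3\right)\le\left(1+\frac{5\kappa}k\right)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

The lemma also gives a guarantee for the heuristic of [1]. AAMRP runs Dijkstra's algorithm with a set $M(v)$ stored at each vertex and $|M(v)|$ as its key. An edge $a$ from $u$ to $v$ offers $v$ the set $M(u)\cup\Lambda(a)$. The search is then repeated from each final vertex back to itself, starting from the set stored there.

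**Corollary 1.** *Under (P3), AAMRP run on $G$ has approximation ratio at most $2+10wd$.*

*Proof.* An offer from $u$ is never smaller than $M(u)$, so the set at an extracted vertex is final. Thus $|M(v)|\le|M(u)|+|\Lambda(a)|$ for every edge. The returned set is therefore no larger than the sum of $|\Lambda(a)|$ along any prefix to a final vertex and any cycle at that vertex. This settles the case $\mathrm{OPT}=0$.

Otherwise use the construction of Lemma 1 with $k=1$. Each old leg has at most one edge with a nonempty label, and each new leg has at most $d$ edges. The sum along $x'$ and $z'$ is at most $\mathrm{OPT}+wd(2\,\mathrm{OPT}+3)\le(1+5wd)\mathrm{OPT}$. Extending $x'$ along $z'$ to the final vertex at most doubles this sum. ∎

## V. The Revision Problem for a Fixed System

From now on $\mathcal T$ is fixed, and no patience condition is assumed.

### A. Phase-Free Systems

A *component* is a strongly connected component of $\mathcal T$ that contains a cycle. Its *period* $p$ is the greatest common divisor of its cycle lengths. A component $C$ splits into cyclic classes $C^i$, $i\in\mathbb Z_p$, with all its edges leading from $C^i$ to $C^{i+1}$.

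The *word* of a sequence of states is the sequence of their $h$-values. Let $W(C)$ be the set of words of finite paths inside $C$, and let $W^i(C)$ be the set of words of those that start in $C^i$. Both include the empty word. Call $C$ *uniform* if all the sets $W^i(C)$ are equal. In particular, every component of period one is uniform.

A *chain* is a sequence $C_1,\dots,C_r$ of components, each reachable from the previous one. Repetitions are allowed. A chain $D_1,\dots,D_r$ *dominates* it if $W(C_i)\subseteq W(D_i)$ for all $i$.

**Definition 5.** The system $\mathcal T$ is *phase-free* if every chain is dominated by a chain of uniform components.

Repeated components in a chain are consecutive, so it suffices to check chains of length at most $|Q|$. The property is therefore decidable by finitely many inclusion tests between regular languages.

**Theorem 2.** *Fix a system $\mathcal T$, and suppose that Assumption 1 holds.*

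*(a) If $\mathcal T$ is phase-free, a valid revision of size at most $\mathrm{OPT}+c$ can be found in polynomial time, where $c$ depends only on $\mathcal T$. If moreover $\mathcal T$ is strongly connected or $\mathcal B$ is terminating, an optimal revision can be found in polynomial time.*

*(b) If $\mathcal T$ is not phase-free, MRP($\mathcal T$) is NP-hard to approximate within an absolute constant factor greater than one, even for terminating automata.*

Part (b) is proved in Appendix A. The rest of this section proves part (a), so we assume that $\mathcal T$ is phase-free.

### B. Splicing Paths

We use a standard fact about strongly connected digraphs. For all large $n$, the vertices reachable from a given vertex in exactly $n$ steps form a whole cyclic class. Hence there is a constant $K\ge1$ with this property: if a state $q$ can reach a component $D$ and $n\ge K$, then every state of some cyclic class of $D$ is reachable from $q$ in exactly $n$ steps. Put
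$$c=(|Q|+8)\,K\,|\Pi_{\mathcal T}|.$$

**Lemma 2.** *Let $P_1,\dots,P_m,Z_1,\dots,Z_n$ be at most eight paths of $G$, and let $R$ be the union of their labels. Suppose that, in the sequence $P_1\cdots P_m(Z_1\cdots Z_n)^\omega$,*

1. *the transitions form an infinite path of $\mathcal B$ from $s_0$ that visits $F$ infinitely often, and*
2. *the state of $\mathcal T$ at the start of each path is reachable from the state at the end of the preceding path.*

*Then $R$ becomes valid after adding at most $c$ occurrences.*

*Proof.* By condition 2, the robot states change strongly connected component fewer than $|Q|$ times, and all the $Z_i$ lie in one component. Cut the paths at these changes. This gives at most $|Q|+8$ blocks, each lying in a component or consisting of one position outside all components.

The components that occur form a chain $C_1,\dots,C_r$. Let $D_1,\dots,D_r$ be a dominating chain of uniform components. Release the first $K$ positions of every block, in every repetition, and release shorter blocks entirely.

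Build a new path of $\mathcal T$ from left to right, starting at an initial state that can reach $D_1$. Consider the unreleased part of a block in $C_i$. At least $K$ released positions precede it, so the robot can arrive at any state of some cyclic class of $D_i$. The word of this part lies in $W(D_i)$. By uniformity, it can be produced inside $D_i$ from a state of that class. If no unreleased positions remain, continue arbitrarily.

Together with the given transitions, this path is a plan. Its labels agree with the old ones at all unreleased positions. The released positions use at most $(|Q|+8)K$ distinct transitions. On each of them, only literals over $\Pi_{\mathcal T}$ can change truth value, and there are at most $|\Pi_{\mathcal T}|$ such literals. ∎

### C. Ordering the Revised Transitions

A *broken lasso* is a triple $(x,y,z)$ of paths in $G$ such that:

- $x$ leads from an initial vertex to a vertex $(q,s)$;
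- $y$ leads from a vertex $(q',s)$ to a final vertex, where $q'$ is reachable from $q$;
- $z$ is a nonempty closed path at that final vertex.

It is *unbroken* if $q=q'$. Write $\alpha$ for the edge sequence $xyz$. A transition is *paid* if one of its occurrences lies in $\Lambda(\alpha)$.

**Lemma 3.** *There is a broken lasso such that*

1. *$|\Lambda(\alpha)|\le\mathrm{OPT}$;*
2. *each transition is used at most $\mu=3|Q|$ times in $\alpha$;*
3. *every edge of $\alpha$ that uses a paid transition of $z$ has its robot state in the component of $z$.*

*It can be chosen unbroken if $\mathcal T$ is strongly connected or $\mathcal B$ is terminating.*

*Proof.* Start from an optimal lasso, with $y$ empty. If $\mathcal T$ is strongly connected, property 3 is automatic. If $\mathcal B$ is terminating, choose the optimal lasso so that $z$ uses only a self-loop with an empty guard. Then $z$ has no paid transition.

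In the remaining case, stop the prefix just before its first edge whose transition is also used in $z$, if there is one. Let $y$ be the part of $z$ from an edge using that transition to the end. Now $x$ and $z$ have no transition in common, and $y$ is part of $z$. ∎

Fix such a broken lasso. For paid transitions $t$ and $u$, write $t\rightsquigarrow u$ if some use of $t$ in $\alpha$ is followed by a use of $u$ with no paid transition in between. The part of $\alpha$ after that use of $t$, up to and including the use of $u$, is a *link*. For a set $U$ of paid transitions, define
$$N(U)=\{u\notin U: t\rightsquigarrow u\text{ for some }t\in U\}.$$

**Lemma 4.** *The paid transitions can be ordered $t_1,\dots,t_r$ so that $|N(\{t_1,\dots,t_i\})|\le2(c+2+\mu)$ for every $i$.*

*Proof.* We explore the plan from two starting points. Let $X$ be the set of paid transitions in some initial part of $\alpha$, and let $Y$ be the set in some initial part of $z$. Put $N_X=N(X)\setminus Y$ and $N_Y=N(Y)\setminus X$, so that $N(X\cup Y)=N_X\cup N_Y$. We claim:

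- **(A)** $\min(|N_X|,|N_Y|)\le c+2$.
- **(B)** If $Y$ contains all paid transitions of $z$, then $|N_X|\le c+2$.

For (A), assume that both sets are nonempty. Let $u$ be the member of $N_X$ whose last use in $\alpha$ is latest, and define $u'\in N_Y$ in the same way. Choose $t\in X$ and $t'\in Y$ with $t\rightsquigarrow u$ and $t'\rightsquigarrow u'$. Form two new sequences.

- The new prefix consists of $\alpha$ through the first use of $t$, a link from $t$ to $u$, and the part of $\alpha$ after the last use of $u$.
- The new cycle consists of $z$ through its first use of $t'$, a link from $t'$ to $u'$, and the part of $\alpha$ after the last use of $u'$.

The transitions fit together into an accepting path of $\mathcal B$. The three parts of the new prefix appear in their original order. By Lemma 3(3), the three parts of the new cycle lie in the component of $z$. After splitting at the break between $x$ and $y$, there are at most eight paths, so Lemma 2 applies.

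Suppose that the last use of $u$ is no later than the last use of $u'$. A transition in $N_X\setminus\{u,u'\}$ is then absent from both new sequences:

- It is not in the two initial parts, because it lies outside $X\cup Y$.
- It is not in the two links, because their only paid transitions are $u$ and $u'$.
- It is not in the two final parts, because its last use precedes that of $u$.

Each such transition contributes at least one occurrence to $\Lambda(\alpha)$. Lemma 2 gives
$$\mathrm{OPT}\le|\Lambda(\alpha)|-(|N_X|-2)+c,$$
and so $|N_X|\le c+2$. If the last use of $u'$ is the earlier one, the same argument bounds $|N_Y|$. This proves (A).

For (B), use the new prefix together with the original cycle $z$. No member of $N_X$ is used in $z$, so the same count applies.

Now start with $X=Y=\emptyset$, and repeat the following step until $X$ contains every paid transition. If $|N_X|\le c+2$, lengthen the initial part of $\alpha$ until $X$ gains one element. Otherwise (A) gives $|N_Y|\le c+2$, and (B) shows that $Y$ can still grow. In that case, lengthen the initial part of $z$ until $Y$ gains one element.

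Growing $X$ adds at most $\mu$ elements to $N_X$ and none to $N_Y$. The symmetric statement holds for $Y$. Hence both sets always have at most $c+2+\mu$ elements. Order the transitions by the time at which they enter $X\cup Y$. ∎

### D. Minimal Revision as a Shortest Path Problem

*Proof of Theorem 2(a).* Put $b=2\mu(c+2+\mu)+3$. A *configuration* is a set of at most $b$ ordered pairs of vertices of $G$.

A *move* from a configuration $A$ to a configuration $A'$ chooses a possibly empty set $E'$ of edges that all use the same transition. Its price is $|\Lambda(E')|$. The move is allowed if every pair in $A'$ is joined by a nonempty path made of pairs in $A$, edges in $E'$, and edges with empty labels. A transition is used by at most $|Q|^2$ edges, so the graph of configurations and moves has polynomial size.

Consider a sequence of moves from the empty configuration, and let $R$ be the union of its sets $\Lambda(E')$. Then $|R|$ is at most the total price. By induction, each pair in the last configuration is joined by a nonempty path of $G$ whose labels lie in $R$.

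Call a configuration a *goal* if there are an initial vertex $v_0$, a final vertex $v$, and vertices $(q,s)$ and $(q',s)$ with $q'$ reachable from $q$, such that:

- the configuration contains $(v,v)$;
- it contains each of the pairs $(v_0,(q,s))$ and $((q',s),v)$ whose two entries differ.

If a goal is reached, then $R$ contains the labels of a broken lasso.

We show that a goal can be reached at price at most OPT. Take the broken lasso of Lemma 3 and the order of Lemma 4, and let $U_i=\{t_1,\dots,t_i\}$. Remove from $x$, $y$ and $z$ all edges that use a paid transition outside $U_i$. Among the remaining maximal subpaths, take those that use a transition of $U_i$, and let $A_i$ be the set of their endpoint pairs.

Each such subpath either ends one of the three paths or is followed by an edge that uses a transition of $N(U_i)$. Thus $|A_i|\le\mu|N(U_i)|+3\le b$. The edges of $\alpha$ that use $t_{i+1}$ give a move from $A_i$ to $A_{i+1}$, and the prices of these moves sum to $|\Lambda(\alpha)|$. One last move of price zero reaches a goal.

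A shortest-path computation therefore yields a set $R$ with $|R|\le\mathrm{OPT}$ that contains the labels of a broken lasso. By Lemma 2, adding at most $c$ occurrences makes $R$ valid. We find them by enumeration.

If $\mathcal T$ is strongly connected or $\mathcal B$ is terminating, allow only goals with $q=q'$. Lemma 3 still gives the bound OPT, and now $R$ itself is valid. ∎

## VI. Examples and Limits

**Example 3 (Robots that can wait).** Every component of such a robot has period one, so the robot is phase-free. If it can also travel between any two of its states, MRP($\mathcal T$) is in P, with no restriction on the shape of the automaton.

**Example 4 (Distinct labels).** Suppose that distinct states have distinct labels. Then $W(C)\subseteq W(D)$ forces $C=D$, and a component is uniform only if its period is one. The system is therefore phase-free exactly when every component has period one.

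The agent of Example 2 has period two. Under Assumption 1, its revision problem has no approximation scheme unless P = NP. Adding a self-loop at any one of its three locations makes the problem exactly solvable in polynomial time.

**Example 5 (Harmless periodicity).** Suppose that one component alternates between labels $a$ and $b$, while a separate component of period one produces every sequence of these labels. The second component dominates the first, so the system is phase-free although the first is not uniform.

The next theorem, proved in Appendix B, gives the limits of the algorithms.

**Theorem 3.** *Under Assumption 1:*

*(a) There is a four-state system that can wait for which MRP($\mathcal T$) is NP-hard to solve exactly.*

*(b) MRP is NP-hard on 1-patient instances in which $\mathcal T$ is strongly connected and can wait. Unless FPT = W[1], these instances admit neither an approximation scheme with running time $f(\varepsilon)|G|^{O(1)}$ nor an exact algorithm with running time $f(|Q|)|G|^{O(1)}$, for any computable $f$.*

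## VII. Related Work

The revision model and its labeled product graph come from [1], and weighted deletions are studied in [3]. Other relaxation methods choose among whole sub-specifications [16] or charge for individual edits to the trace [17]. MRP charges only once for a deletion, however often the plan benefits from it.

Hassin, Monnot and Segev [5] showed that minimum label path has no constant-factor approximation unless P = NP. This carries over to MRP. Place each edge label on a state that subdivides the edge, and let one self-loop of the automaton forbid all labels. Guard the transition to the final state by sufficiently many propositions that hold only at the target. Some bound on $\kappa$ is thus necessary in (P1).

Coudert et al. [6] studied label problems in which each label forms few connected pieces. Lemma 1 rests on a related intuition, since two edges that share a label can be connected cheaply. For minimum constraint removal [8], Kumar et al. [7] obtained a constant factor when the obstacles are connected subsets of the plane. Their result concerns reaching one goal, and its assumptions are incomparable with ours.

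The plan of first bounding the width of an optimal solution and then searching over bounded configurations follows work on directed Steiner networks by Feldman and Ruhl [9] and by Feldmann and Marx [10]. Amarilli, Groz and Wein [11] used it for edge-minimum walks of prescribed length modulo a constant. Theirs is the closest earlier problem to Problem 2, and they ask about general regular constraints. In their setting the constraint cannot be violated. Here every guard can be adapted to the robot at bounded extra cost, and Lemma 4 derives its bound from that fact.

The comparison of chains of components is adapted from the characterization of bounded repair by Benedikt, Puppis and Riveros [12]. Gluing words along cyclic classes also appears in the testing of regular languages by Alon et al. [13]. The variable and clause stages in the appendices follow the reduction in [1].

We know of no earlier approximation scheme for MRP, and of no earlier classification of MRP by the system.

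## VIII. Conclusions

Short self-loop clauses in the specification make minimal revision approximable to any accuracy on every system. For a fixed system under Assumption 1, phase-freeness separates an additive constant error from hardness within a constant factor. For strongly connected systems, and for terminating specifications, the same condition separates exact polynomial-time solvability from NP-hardness.

The classification of *exact* solvability remains open for phase-free systems that are not strongly connected, when the specification is not terminating. Theorem 3(a) shows that some of these systems are hard. The dichotomy also does not cover weighted literals, or a fixed vocabulary in which no proposition is constant. Finally, the exponents are large, and no experiments were performed.

## Appendix A: Hardness for Systems That Are Not Phase-Free

We use the following theorem of Feige [14]. There is a constant $\delta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. This holds even if every clause has exactly three literals and every variable occurs exactly five times. Let $\varphi$ be such a formula, with $\nu$ variables and $5\nu/3$ clauses.

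**A component that reveals its phase.** Take a chain that no uniform chain dominates. Among the finitely many chains that dominate it, choose $C_1,\dots,C_r$ maximal under domination. Some component $C=C_j$ of this chain is not uniform. Moreover, every chain $D_1,\dots,D_r$ that dominates it has $W(D_j)=W(C)$.

For each $i$, choose a closed path in $C_i$ of length at least two, with word $g_i$, such that for every component $D$,
$$g_i\in W(D)\ \Longrightarrow\ W(C_i)\subseteq W(D).\tag{1}$$
Here the word of a closed path omits the repeated last state. To obtain (1), include in the path one word of $W(C_i)\setminus W(D)$ for each $D$ for which such a word exists.

Let $p$ be the period of $C$, and abbreviate $W^i=W^i(C)$. The set $W^{i+1}$ is obtained by dropping the first letter of the nonempty words of $W^i$. Hence $W^0\subseteq W^i$ implies $W^0\subseteq W^i\subseteq W^{2i}\subseteq\dots\subseteq W^0$. It follows that
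$$I=\{i: W^0\subseteq W^i\}=\{i:W^0=W^i\}$$
is a subgroup of $\mathbb Z_p$. Since $C$ is not uniform, $\pm1\notin I$.

Base the closed path for $C$ at a state $q^*\in C^0$. For each $i\notin I$, let it also contain a path that starts in $C^0$ and has a word outside $W^i$. Write $g=g_j$ and $L=|g|$, which is a multiple of $p$. Inside $C$, the word $g$ can start only in a class $C^i$ with $i\in I$. Therefore:

> (2) No word of $W(C)$ contains two copies of $g$ whose starting positions differ by $\pm1$ modulo $L$.

Fix a constant $M$ with $(1-|Q|/M)(1+\delta/3)\ge1+\delta/6$, and put $J=10\nu M$.

**Tolls and crossings.** To *spell* a word is to create a fresh path of transitions whose guards specify each letter completely over $\Pi_{\mathcal T}$. A *toll* is a transition between two fresh states with guard $\{\lambda\}$. For $m\in\{1,2\}$, an *$m$-crossing* of a toll from a state $s$ to a state $s'$ consists of two fresh paths.

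- The entrance leads from $s$ to the toll. It spells $g^J$ and then has $m-1$ empty guards.
- The exit leads from the toll to $s'$. It has $L-m$ empty guards and then spells $g^J$.

A run that enters and leaves a toll by the same crossing takes exactly $L$ steps between the two spelled parts. A run that changes between a 1-crossing and a 2-crossing takes $L\pm1$ steps.

**Variable stages.** Each literal of $\varphi$ owns five tolls. The stage of a variable has two parallel branches, one for each of its literals. A branch is a series of 1-crossings of the five tolls of its literal.

**Clause stages.** The stage of a clause has three parallel 2-crossings, one for a toll of each of its literals. Different occurrences of a literal in $\varphi$ receive different tolls.

A *gadget* is the series of all variable stages followed by all clause stages. A traversal is *regular* if it leaves every toll by the crossing through which it entered. A regular traversal selects an assignment. It uses $5\nu$ tolls, plus at least one further toll for each clause that the assignment falsifies.

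**Structure.** Take a finite path of $\mathcal T$ from an initial state that visits $C_1,\dots,C_r$ in order. For each $i\ne j$ it goes $J+|Q|$ times around the closed path for $g_i$, and in the $j$th place it visits $q^*$. Spell its word starting from $s_0$. Just before the letter of this visit to $q^*$, insert $M$ copies of the gadget in series. End at the only final state, which has a self-loop with an empty guard. This automaton is terminating and has polynomial size.

**Claim 1.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}\le5\nu M$.*

*Proof.* The robot follows the chosen path and repeats the closed path for $g$ throughout the gadgets. Each gadget is traversed regularly, using a satisfying assignment and a true literal of each clause. The only violated occurrences are those of $5\nu$ tolls per gadget. ∎

**Claim 2.** *If every assignment falsifies at least a $\delta$ fraction of the clauses, then $\mathrm{OPT}\ge(1+\delta/6)\,5\nu M$.*

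*Proof.* Take an optimal plan. We may assume that its label set has fewer than $J$ elements. Call a spelled copy of a word *intact* if none of its occurrences is in this set. The robot produces that word whenever it traverses an intact copy.

The robot changes strongly connected component fewer than $|Q|$ times. For each $i\ne j$, more than $|Q|$ copies of $g_i$ are intact, so one of them is traversed inside a single component $D_i$. Likewise, at least $M-|Q|$ gadgets are each traversed inside a single component.

Consider such a gadget, and call its component $D_j$. Every entrance and every exit contains an intact copy of $g$. By (1), the chain $D_1,\dots,D_r$ dominates $C_1,\dots,C_r$, so $W(D_j)=W(C)$.

A change of crossing at a toll would now produce two copies of $g$ that contradict (2). Hence the traversal is regular and uses at least $5\nu(1+\delta/3)$ tolls. Summing over these gadgets and using the choice of $M$ gives the claim. ∎

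The two claims prove Theorem 2(b).

## Appendix B: Limits of the Algorithms

*Proof of Theorem 3(a).* Let $\mathcal T$ be the path $1\to2\to3\to4$, with a self-loop at every state and with initial state 1. Let $h(1)=\{a\}$, $h(4)=\{b\}$, and $h(2)=h(3)=\emptyset$.

Given $\varphi$ as above, use the same tolls and stages with different crossings. Every entrance and exit now consists of $5\nu+1$ transitions. Their guard is $b$ in the variable stages and $a$ in the clause stages. The variable stages form a cycle through the only final state $f$. The clause stages start at $s_0$ and are followed by two transitions with empty guards that lead to $f$.

If $\varphi$ is satisfiable, the robot passes the clause stages in state 1, moves to state 4, and then repeats the variable stages. It needs only the $5\nu$ tolls of a satisfying assignment.

Conversely, consider a plan of cost at most $5\nu$. Every entrance and exit has a guard that is never violated. After the first entrance that follows $f$, the robot is therefore in state 4 forever, and it can no longer traverse an entrance or exit of a clause stage. Its next round thus selects an assignment and uses $5\nu$ tolls. This exhausts the budget, so nothing else is violated.

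In particular, the robot is in state 1 on the last transition of any clause entrance. It cannot be in state 4 two steps later, so it cannot leave the toll by an exit of a variable stage. It therefore passes all clause stages using only the tolls of the selected assignment. That assignment satisfies $\varphi$. ∎

*Proof of Theorem 3(b).* We reduce from Multicolored Clique. Given a graph with vertex classes $V_1,\dots,V_k$, the question is whether it has a clique with one vertex in each class. This problem is NP-hard, and it is W[1]-hard with parameter $k$ [15].

The system is a directed cycle with a self-loop at every state. Its initial state is labeled $a$. For each pair $i<j$, in lexicographic order, three states labeled $b_{ij},b_{ij},a$ follow. The last state is labeled $\mathit{end}$. Thus $|Q|=O(k^2)$.

The automaton has a toll $v^-\to v^+$ for each vertex $v$, a single final state $f$, and the following further transitions:

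- with guard $a$, from $s_0$ to $v^-$ for $v\in V_1$, from $u^+$ to $v^-$ for $u\in V_i$ and $v\in V_{i+1}$, and from $v^+$ to $f$ for $v\in V_k$;
- with guard $b_{ij}$, from $v^+$ to $u^-$ for adjacent $u\in V_i$ and $v\in V_j$ with $i<j$;
- a self-loop with guard $\mathit{end}$ at $f$, and a self-loop with guard $\lambda$ at every other state.

Condition (P1) holds with $\kappa=1$. Every plan uses a toll from each class, so $\mathrm{OPT}\ge k$.

Given a clique $v_1,\dots,v_k$, treat the pairs $(i,j)$ in order. Advance to $v_j^+$, and take the transition back to $v_i^-$ followed by the toll of $v_i$. During these two steps, the robot passes the two states labeled $b_{ij}$. After the last pair, advance to $f$. This plan has cost $k$.

Conversely, a plan of cost $k$ uses exactly one toll per class and violates nothing else. The robot must reach $\mathit{end}$, so for each pair $i<j$ it spends two consecutive steps in states labeled $b_{ij}$. Two tolls are never consecutive, so one of these steps uses a transition with guard $b_{ij}$. That transition lies between the chosen tolls of $V_j$ and $V_i$. Hence the chosen vertices form a clique.

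Thus $\mathrm{OPT}=k$ exactly when a clique exists. An approximation with $\varepsilon=1/(k+1)$ decides this as well, which proves all the assertions. ∎
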